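# Poles of the Interconnection Matrix in Mexican Sombrero Energy Shaping and the Dimensions Two, Four and Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a closed orbit is the minimum of the energy of a port-Hamiltonian system with smooth energy and damping, then the interconnection matrix is infinite on the orbit. In Mexican sombrero energy shaping it is infinite on a whole hypersurface. We ask whether the singularity can be confined to the orbit while the interconnection remains *regular*, that is, a quotient of two continuous coprime matrices. For a smooth closed loop whose energy has no other critical points, this is possible if and only if the state dimension $n$ is 2, 4 or 8. For nondegenerate minima we prove two further results. First, if $k$ eigenvalues of a regular interconnection are infinite on the orbit, the least possible dimension of its pole set near the orbit is $n-k+1$ for $k=2,4,8$, and $n-k+2$ for every other even $k$. Second, a regular interconnection with poles only on the orbit satisfies the Jacobi identity only if $n=2$. The results are illustrated with field-oriented control of the induction motor.

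*Keywords:* passivity-based control, orbital stabilization, Dirac structures, topological obstructions.

## 1 Introduction

Motors, inverters and walking machines operate on closed orbits, and energy shaping is a natural way to stabilize such motions. Yi, Ortega, Wu and Zhang [16] adapted interconnection and damping assignment passivity-based control (IDA-PBC) [13] to this task. In their Mexican sombrero energy assignment (MSEA), the orbit is the minimum of the closed-loop energy. The state must keep moving where the gradient of the energy vanishes, so the interconnection matrix cannot be bounded. They call this an "infinite interconnection" [16, Remark 2].

This argument forces a singularity on a curve, but the design of [16] is singular on a hypersurface. For the induction motor, the orbit is a circle and the singular set is a cylinder. The difference matters because in IDA-PBC the form of the interconnection is usually chosen first and the matching equation is solved afterwards. Each singular point then constrains the energy, and a violation of the constraint makes the target dynamics unbounded.

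Singular interconnections have appeared elsewhere. Zhu, Yin and Ao [17] wrote a planar limit cycle in an implicit gradient form whose matrix is continuous and vanishes only on the cycle, and they outlined an extension to arbitrary dimension. Sandberg, Hassan and Wu [14] study port-Hamiltonian (pH) systems that are singular on an ellipsoid. The skew-gradient formula of [12] is finite off the orbit, but for $n\ge3$ its behavior at the orbit depends on the direction of approach. Blohmann [2] gives criteria for a *given* singular Poisson or presymplectic structure to extend to a Dirac structure. Known topological obstructions in control [7,10,11] concern the existence of a stabilizing feedback. To our knowledge, it has not been asked how small the singular set of a sombrero design can be made.

We answer this question for smooth closed loops with smooth energy and damping, and for *regular* interconnections, namely those with a continuous coprime factorization. Near the orbit this class includes the design of [16]. The answer does not depend on the plant or on the shape of the orbit.

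- If the energy has no other critical points, the poles can be confined to the orbit exactly in dimensions 2, 4 and 8. A solution is obtained by dividing the lossless part of the dynamics by the gradient, as complex numbers, quaternions or octonions. In every other dimension there is a pole on each sphere that links the orbit.
- If the minimum is nondegenerate, we determine the least local dimension of the pole set for each number of infinite eigenvalues. We also show that confined poles are incompatible with the Jacobi identity unless $n=2$.

The topological input is the theorem of Bott, Milnor and Kervaire on parallelizable spheres [3,8]. The pencil used to invoke it adapts Kirchhoff's argument for almost complex spheres [9].

Section 2 recalls MSEA-PBC and Section 3 states the problem. The results are proved in Section 4 and applied to the induction motor in Section 5. Section 6 concludes.

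*Notation.* $\mathbb S^m$ is the unit sphere in $\mathbb R^{m+1}$ and $e_i$ is the $i$-th coordinate vector. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $a^\perp$ for the orthogonal complement of a vector $a$. Gradients are columns. The dimension of a set is its Hausdorff dimension, and degree means Brouwer degree with respect to zero.

## 2 Background on MSEA-PBC

For a plant $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$, IDA-PBC seeks a feedback $u=\hat u(x)$ such that

$$
f_{\tt cl}:=f+g\hat u=[\mathcal J-\mathcal R]\nabla H,\qquad \mathcal J=-\mathcal J^\top,\quad \mathcal R=\mathcal R^\top\ge0. \tag{1}
$$

In [16] the state is split as $x=\mathrm{col}(x_p,x_\ell)$ with $x_p\in\mathbb R^2$, and the orbit is $\{\Phi(x_p)=0,\ x_\ell=x_\ell^*\}$. The energy is $H=H_0(\Phi(x_p),x_\ell)$, where $H_0(x_0,x_\ell)$ has its minimum at $(0,x_\ell^*)$. Motion along the orbit is produced by the entry

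$$
\mathcal J_{(1,2)}=\frac{c(x)}{h(x)},\qquad h(x):=\nabla_{x_0}H_0(x_0,x_\ell)\big|_{x_0=\Phi(x_p)}, \tag{2}
$$

with $c\neq0$ on the orbit. If the minimum of $H_0$ is nondegenerate, the set $\{h=0\}$ is a hypersurface near the orbit.

## 3 Problem Formulation

Let $f_{\tt cl}$ be a smooth vector field on a connected open set $\mathcal U\subset\mathbb R^n$, $n\ge2$. Let $\mathcal A\subset\mathcal U$ be the orbit of a nonconstant periodic solution. It need not be planar.

**Assumption 1.** The function $H$ and the matrix $\mathcal R=\mathcal R^\top\ge0$ are smooth on $\mathcal U$. We have $H=0$ on $\mathcal A$, while $H>0$ and $\nabla H\ne0$ on $\mathcal U\setminus\mathcal A$. Moreover,

$$
\nabla^\top H\, f_{\tt cl}=-\nabla^\top H\,\mathcal R\,\nabla H .
$$

Some results also need the minimum to be nondegenerate.

**Assumption 2.** The Hessian $\nabla^2H$ has rank $n-1$ on $\mathcal A$.

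**Remark 1.** Both assumptions can be met, with $\mathcal R>0$, near every exponentially stable closed orbit. Indeed, such an orbit has a Lyapunov function that is quadratic in the transverse coordinates [6]. After a periodic linear change of those coordinates it reads $H=\frac12|z|^2$, with $(\theta,z)\in\mathbb S^1\times\mathbb R^{n-1}$. Taylor's formula gives $\dot H=-z^\top Q(\theta,z)z$, with $Q=Q^\top>0$ smooth. It suffices to take $\mathcal R=\mathrm{diag}(1,Q)$ in these coordinates.

Define the lossless part of the dynamics, $v:=f_{\tt cl}+\mathcal R\nabla H$. It satisfies

$$
v^\top\nabla H=0\ \text{ on }\mathcal U,\qquad v=f_{\tt cl}\neq0\ \text{ on }\mathcal A, \tag{3}
$$

and (1) becomes

$$
\mathcal J\nabla H=v. \tag{4}
$$

All skew-symmetric solutions of (4) give the same feedback law, and all satisfy $|\mathcal J|\ge|v|/|\nabla H|$. As for transfer matrices, we define their poles through a coprime factorization.

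**Definition 1.** A *regular interconnection* is a pair $(E,F)$ of continuous $n\times n$ matrices on $\mathcal U$, with $\det E\not\equiv0$, such that at every point

- *D1* $\ E^\top F+F^\top E=0$ and $\mathrm{rank}\,\mathrm{col}(E,F)=n$;
- *D2* $\ E\lambda=\nabla H$ and $F\lambda=v$ for some vector $\lambda$.

Its *pole set* is $\mathcal P:=\{\det E=0\}$, and the *multiplicity* of a pole $x$ is $\dim\ker E(x)$. Its interconnection matrix is $\mathcal J:=FE^{-1}$, defined on $\mathcal U\setminus\mathcal P$.

Condition D1 says that the image of $\mathrm{col}(F,E)$ is a Dirac structure in the sense of pH theory [15], with no integrability imposed. A change of coordinates with Jacobian $T$ replaces $(E,F)$ by $(T^{-\top}E,TF)$. Hence poles and multiplicities do not depend on coordinates.

From D1 we get

$$
(E+sF)^\top(E+sF)=E^\top E+s^2F^\top F>0,\qquad s\in\mathbb R\setminus\{0\}. \tag{5}
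$$

Thus $\lambda=(E-F)^{-1}(\nabla H-v)$ is continuous, and by (3) it never vanishes. Since $E\lambda=0$ on the orbit, $\mathcal A\subset\mathcal P$.

We also use the standard description of a Dirac structure by an orthogonal matrix [5]. By (5), the *scattering matrix* $S:=(E+F)(E-F)^{-1}$ is orthogonal. Off $\mathcal P$ it equals $(I+\mathcal J)(I-\mathcal J)^{-1}$, so $\det S\equiv1$ by connectedness. Since $I+S=2E(E-F)^{-1}$, the multiplicity of a pole is that of the eigenvalue $-1$ of $S$. It is therefore even, and it counts the eigenvalues of $\mathcal J$ that become infinite. Conversely, every continuous $S:\mathcal U\to SO(n)$ with $S(\nabla H-v)=\nabla H+v$ and $\det(I+S)\not\equiv0$ defines a regular interconnection by

$$
E=\tfrac12(S+I),\qquad F=\tfrac12(S-I),\qquad\lambda=\nabla H-v. \tag{6}
$$

**Remark 2.** Suppose that $c$ and the other entries of $\mathcal J$ in (2) are continuous, and that $\{h\ne0\}$ is dense. Write $\mathcal J=\frac ch(e_1e_2^\top-e_2e_1^\top)+\mathcal J_b$. Near the orbit this design is regular, with

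$$
E=\mathrm{diag}(hI_2,I_{n-2}),\qquad F=c\,(e_1e_2^\top-e_2e_1^\top)+\mathcal J_bE .
$$

Its poles have multiplicity two. In contrast, the solution $(v\nabla^\top H-\nabla H\,v^\top)/|\nabla H|^2$ of (4), found in [12], is not regular for $n\ge3$. Near the orbit its scattering matrix is almost a half-turn in the plane of $v$ and $\nabla H$, and this plane has no limit.

**Problem.** Is there a regular interconnection with $\mathcal P=\mathcal A$? If not, how small can $\mathcal P$ be?

## 4 Main Results

We first prove two lemmas. We then treat confinement to the orbit, the size of the pole set, and the Jacobi identity.

### 4.1 Two topological lemmas

Besides standard degree theory, we use two published facts.

- *F1* For $m\ge2$, the tangent bundle of $\mathbb S^{m-1}$ is trivial only if $m\in\{2,4,8\}$ [3,8].
- *F2* At an isolated critical point that is a local minimum, the gradient of a $C^1$ function has local degree one [1].

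In both lemmas, $\mathcal B$ is a closed ball of dimension $m-1\ge1$.

**Lemma 1.** Let $E,F:\mathcal B\to\mathbb R^{m\times m}$ be continuous and verify D1, with $m$ in place of $n$. Let $\lambda:\mathcal B\to\mathbb R^m\setminus\{0\}$ be continuous. Assume that $E$ is invertible on $\partial\mathcal B$ and that

$$
\Gamma(s,y):=[E(y)+sF(y)]\lambda(y)
$$

has degree $\pm1$ on $[-1,1]\times\mathcal B$. Then $m\in\{2,4,8\}$.

**Proof.** Identify the boundary of $[-1,1]\times\mathcal B$ with $\mathbb S^{m-1}$. The matrix $M:=E+sF$ is invertible on this sphere, by (5) if $s\ne0$ and by hypothesis if $s=0$.

Since $\mathcal B$ is contractible, $\lambda$ can be deformed to the constant $e_1$ without vanishing. Hence $\gamma:=Me_1/|Me_1|$ is a map $\mathbb S^{m-1}\to\mathbb S^{m-1}$ of degree $\pm1$, and so a homotopy equivalence.

The other $m-1$ columns of $M$, projected on $\gamma^\perp$, are everywhere independent. They trivialize $\gamma^*T\mathbb S^{m-1}$. Therefore $T\mathbb S^{m-1}$ is trivial, and F1 applies. ∎

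**Lemma 2.** Let $a,b:\mathcal B\to\mathbb R^m$ be continuous, with $a^\top b=0$ and $\nu^\top b>0$ for a constant unit vector $\nu$. Put $\Pi:=I-\nu\nu^\top$. Then $a$ and $\Pi a$ have the same zeros. If none lies on $\partial\mathcal B$, the degree of $a(y)+sb(y)$ on $[-1,1]\times\mathcal B$ equals, up to sign, the degree of $\Pi a:\mathcal B\to\nu^\perp$.

**Proof.** Since $\nu\notin b(y)^\perp$, the projection $\Pi$ maps $b(y)^\perp$ isomorphically onto $\nu^\perp$. This proves the first claim. It also shows that

$$
T_y\big(\xi+sb(y)\big):=(s,\Pi\xi),\qquad \xi\in b(y)^\perp,
$$

defines a continuous family of isomorphisms $\mathbb R^m\to\mathbb R\times\nu^\perp$. This family is homotopic to a constant one, so it changes degrees at most by a sign. It takes $a+sb$ to $(s,\Pi a)$, which has the degree of $\Pi a$. ∎

### 4.2 Confinement of the poles to the orbit

For $n=2,4,8$, identify $\mathbb R^n$ with the complex numbers, the quaternions or the octonions, with unit $e_1$. Let $L(a)$ be the matrix of left multiplication by $a$. The following identities hold in all three algebras [4], where $a^{-1}=\bar a/|a|^2$:

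$$
\begin{gathered}
|ab|=|a||b|,\qquad \mathrm{Re}(a\bar b)=a^\top b,\qquad L(a)^\top=L(\bar a),\\
(ab^{-1})b=a,\qquad L(ab^{-1})^{-1}=L(ba^{-1}).
\end{gathered} \tag{7}
$$

To state the obstruction, take $p\in\mathcal A$ and $\nu:=v(p)/|v(p)|$. Let $\mathcal D\subset\mathcal U$ be a closed disc centered at $p$ in the hyperplane $p+\nu^\perp$, so small that $\mathcal D\cap\mathcal A=\{p\}$ and $\nu^\top v>0$ on $\mathcal D$. A *linking sphere* is the image of a continuous map $\partial\mathcal D\to\mathcal U\setminus\mathcal A$ that is homotopic to the inclusion within $\mathcal U\setminus\mathcal A$. It need not be small.

**Proposition 1.** Consider a closed loop verifying Assumption 1.

- *P1* If $n\in\{2,4,8\}$, there is a smooth regular interconnection on $\mathcal U$ with $\mathcal P=\mathcal A$. Its matrix is
$$
\mathcal J=L\big(v\,(\nabla H)^{-1}\big), \tag{8}
$$
and at each point it has the least norm among all solutions of (4).
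- *P2* If $n\notin\{2,4,8\}$, every regular interconnection has a pole on every linking sphere. In particular, it has poles off $\mathcal A$ in every neighborhood of $\mathcal A$, and on every level set $\{H=\rho\}$, $\rho>0$, for which $\{H\le\rho\}$ is compact.

**Proof.** *P1.* By (3) and (7), the element $v(\nabla H)^{-1}$ has zero real part. Hence (8) is skew-symmetric. Again by (7), it solves (4) and has norm $|v|/|\nabla H|$. The matrix $S=(I+\mathcal J)(I-\mathcal J)^{-1}$ is smooth on $\mathcal U\setminus\mathcal A$, where $I+S$ is invertible and $S(\nabla H-v)=\nabla H+v$.

Near $\mathcal A$ we have $v\ne0$. There, $W:=L(\nabla H\,v^{-1})$ is smooth, vanishes on $\mathcal A$, and equals $\mathcal J^{-1}$ off $\mathcal A$. Consequently $S=(W+I)(W-I)^{-1}$ extends smoothly to $\mathcal A$, with value $-I$. Now use (6).

*P2.* Suppose that some linking sphere contains no pole. Attach the homotopy to $\mathcal D$ as a collar. This gives a larger concentric disc $\mathcal B$ and a continuous map $\sigma:\mathcal B\to\mathcal U$ such that $\sigma$ is the identity on $\mathcal D$, $\sigma(y)\in\mathcal A$ only for $y=p$, and $\sigma(\partial\mathcal B)\cap\mathcal P=\emptyset$.

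Compose $E$, $F$ and $\lambda$ with $\sigma$. By D2, the map of Lemma 1 is

$$
\Gamma(s,y)=\nabla H(\sigma(y))+s\,v(\sigma(y)). \tag{9}
$$

The two terms are orthogonal, so the only zero of $\Gamma$ is $(0,p)$. Its degree may therefore be computed on $[-1,1]\times\mathcal D$.

Apply Lemma 2 on $\mathcal D$ with $a=\nabla H$ and $b=v$. The map $\Pi\nabla H$ is the gradient of $H|_{\mathcal D}$, and its only zero is the minimum $p$. By F2, $\Gamma$ has degree $\pm1$. Lemma 1 gives $n\in\{2,4,8\}$, a contradiction.

For the last claims, note that $\mathcal D$ may be arbitrarily small. If $\{H\le\rho\}$ is compact, choose $\mathcal D$ inside $\{H<\rho\}$. Move each $y\in\partial\mathcal D$ along $\nabla H/|\nabla H|^2$ for the time $\rho-H(y)$. Compactness ensures that this motion is defined, and it ends on a linking sphere contained in $\{H=\rho\}$. ∎

**Remark 3.** The obstruction survives approximate matching. Let $n\notin\{2,4,8\}$, and let $S:\mathcal U\to SO(n)$ be any continuous map whose residual $\delta:=S(\nabla H-v)-(\nabla H+v)$ satisfies $|\delta|<|\nabla H+v|$. With (6), the map (9) changes by $\frac{1+s}2\delta$. If $|\delta|<|\nabla H|$ on a linking sphere, this change is smaller than $|\Gamma|$ on the boundary of $[-1,1]\times\mathcal B$, so the degree is unchanged. Hence $I+S$ is singular somewhere on that sphere.

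### 4.3 The smallest pole set

The matrix (2) has two infinite eigenvalues and a hypersurface of poles. The matrix (8) has $n$ infinite eigenvalues and a curve of poles. The next result gives the exact trade-off. For even $k$ with $2\le k\le n$, define

$$
d(n,k):=\begin{cases}n-k+1,& k\in\{2,4,8\},\\ n-k+2,&\text{otherwise.}\end{cases}
$$

**Proposition 2.** Consider a closed loop verifying Assumptions 1 and 2, and an even $k$ with $2\le k\le n$.

- *P3* If a regular interconnection has multiplicity $k$ at $p\in\mathcal A$, then $\dim(\mathcal P\cap\mathcal V)\ge d(n,k)$ for every neighborhood $\mathcal V$ of $p$.
- *P4* If, moreover, all poles near $p$ have multiplicity $k$, then $k\in\{2,4,8\}$.
- *P5* On some neighborhood of $\mathcal A$ there is a smooth regular interconnection with multiplicity $k$ along $\mathcal A$, whose pole set is a submanifold of dimension $d(n,k)$.

**Proof.** *P3 and P4.* We first reduce the problem to a $k\times k$ matrix. Take the interconnection in the form (6). Then $\ker E(p)$ is the $(-1)$-eigenspace of $S(p)$, and it contains $v(p)=-\lambda(p)$. After a rigid motion, we may assume that $p=0$, that this eigenspace is spanned by $e_1,\dots,e_k$, and that $v(0)$ is a positive multiple of $e_1$. Thus $S(0)=\mathrm{diag}(-I_k,S_0)$ with $I+S_0$ invertible.

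Let the subscripts I and II denote the first $k$ and the last $n-k$ rows. The matrix $N:=\mathrm{col}(F_{\rm I},E_{\rm II})$ equals $\mathrm{diag}(-I_k,\frac12(I+S_0))$ at the origin, so it is invertible nearby. The matrix $G:=\mathrm{col}(E_{\rm I},F_{\rm II})N^{-1}$ is skew-symmetric, because

$$
(N\mu)^\top G(N\mu)=\mu^\top E^\top F\mu=0\qquad\text{for all }\mu .
$$

Write its first $k$ rows as $[\,W\ \ C\,]$, where $W$ is $k\times k$ and skew-symmetric. They vanish at the origin, and

$$
E_{\rm I}=WF_{\rm I}+CE_{\rm II}. \tag{10}
$$

By (10), $N$ maps $\ker E$ onto $\ker W\times\{0\}$. Near the origin, the poles are therefore the points where $W$ is singular, with multiplicity $\dim\ker W$. Applying (10) to $\lambda$ gives

$$
Wv_{\rm I}=(\nabla H)_{\rm I}-C\,(\nabla H)_{\rm II}. \tag{11}
$$

Since $\nabla H$ vanishes on $\mathcal A$, Assumption 2 shows that $\ker\nabla^2H(0)$ is spanned by $e_1$. Hence

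$$
\tau:=x_1,\qquad\zeta:=\mathrm{col}(\partial_2H,\dots,\partial_kH),\qquad\eta:=(\nabla H)_{\rm II}
$$

are smooth coordinates near the origin. Choose $\varepsilon>0$ so small that the box $|\tau|,|\zeta|,|\eta|\le\varepsilon$ lies in $\mathcal V$, and that on it $N$ is invertible, $e_1^\top v>0$ and $|C|\le1$.

Fix $\tau,\eta,r$ with $|\tau|<\varepsilon$ and $|\eta|<r<\varepsilon$. Consider the $(k-1)$-dimensional ball

$$
\mathcal B:=\{(\tau,\zeta,\eta):|\zeta|\le r\}.
$$

We use Lemma 2 with $a=Wv_{\rm I}$, $b=v_{\rm I}$ and $\nu=e_1$. On $\partial\mathcal B$, equation (11) gives

$$
|\Pi a-\zeta|\le|\eta|<|\zeta| .
$$

So $\Pi a$ has no zero on $\partial\mathcal B$ and has degree one. This has two consequences.

First, $Wv_{\rm I}$ vanishes somewhere in $\mathcal B$, and that point is a pole. The image of the poles in the box under the Lipschitz map $(\tau,\eta)$ thus contains an open subset of $\mathbb R^{n-k+1}$. Hence $\dim(\mathcal P\cap\mathcal V)\ge n-k+1$.

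Second, $(W+sI)v_{\rm I}$ has degree $\pm1$ on $[-1,1]\times\mathcal B$. Let $k\notin\{2,4,8\}$. Lemma 1, applied to the pair $(W,I_k)$ and the vector $v_{\rm I}$, shows that $W$ is singular somewhere on $\partial\mathcal B$. The image of the poles in the box under the Lipschitz map $(\tau,\eta,|\zeta|)$ thus contains an open subset of $\mathbb R^{n-k+2}$. This completes P3. At these poles $Wv_{\rm I}\ne0$, so their multiplicity is less than $k$. This proves P4.

*P5.* The normal bundle of $\mathcal A$ is an orientable bundle over a circle, hence trivial. In tubular coordinates $(\theta,y)$, Taylor's formula gives $H=\frac12y^\top\Lambda(\theta,y)y$, with $\Lambda=\Lambda^\top>0$ smooth near $y=0$. Put $z:=\Lambda^{1/2}y$. On a thin tube, $(\theta,z)$ are coordinates in which

$$
\nabla H=\mathrm{col}(0,z),\qquad v=\mathrm{col}(\Omega,w),\qquad\Omega\ne0,\qquad z^\top w=0. \tag{12}
$$

Define a smooth skew-symmetric matrix $B$ by

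$$
B_{ij}(\theta,z):=\int_0^1t\Big(\frac{\partial w_i}{\partial z_j}-\frac{\partial w_j}{\partial z_i}\Big)(\theta,tz)\,dt .
$$

Differentiating $z^\top w=0$ gives $\sum_jz_j\,\partial w_j/\partial z_i=-w_i$. It follows that

$$
(Bz)_i=\int_0^1\frac d{dt}\big[t\,w_i(\theta,tz)\big]dt=w_i .
$$

Split $z=\mathrm{col}(\zeta,\eta)$ with $\zeta\in\mathbb R^{k-1}$. Suppose that $W(\zeta)$ is a smooth skew-symmetric $k\times k$ matrix with

$$
W(0)=0,\qquad W(\zeta)e_1=\mathrm{col}(0,\zeta). \tag{13}
$$

Set

$$
E:=\mathrm{diag}(W,I_{n-k}),\qquad F:=\mathrm{diag}(\Omega I_k,0)+\mathrm{diag}(0,B)\,E. \tag{14}
$$

Then $E^\top F$ is skew-symmetric, and $E\mu=F\mu=0$ forces $\mu=0$ because $\Omega\ne0$. Thus D1 holds. Condition D2 holds with $\lambda=\mathrm{col}(e_1,\eta)$. The multiplicity on $\mathcal A$ is $k$, and $\mathcal P=\{\det W(\zeta)=0\}$. It remains to choose $W$.

If $k\in\{2,4,8\}$, take $W=L(\mathrm{col}(0,\zeta))$. Then (13) holds and $\mathcal P=\{\zeta=0\}$, which has dimension $n-k+1$.

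Otherwise, write $\zeta=\mathrm{col}(\zeta_1,q)$ with $q\in\mathbb R^{k-2}$. Let $J_0$ be a constant invertible skew-symmetric matrix of order $k-2$, and take

$$
A:=\begin{bmatrix}q&\ |q|^2I-qq^\top\end{bmatrix},\qquad
W:=\begin{bmatrix}0&-\zeta^\top\\ \zeta&A^\top J_0A\end{bmatrix}.
$$

Again (13) holds. If $q=0$, then $W$ has rank at most two and is singular.

If $q\ne0$, the kernel of $A$ is spanned by $\mathrm{col}(0,q)$, which is not orthogonal to $\zeta$. So $A$ maps $\zeta^\perp$ isomorphically onto $\mathbb R^{k-2}$. Suppose that $W\mathrm{col}(\mu_0,\mu)=0$. Then $\mu\in\zeta^\perp$, and $(A\xi)^\top J_0A\mu=0$ for all $\xi\in\zeta^\perp$. This gives $A\mu=0$, hence $\mu=0$, and then $\mu_0=0$. Therefore $\mathcal P=\{q=0\}$, which has dimension $n-k+2$. ∎

### 4.4 The Jacobi identity and the implicit form

IDA-PBC does not require $\mathcal J$ to define a Poisson bracket. The solutions in dimensions four and eight depend on this freedom.

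**Proposition 3.** Under Assumptions 1 and 2, consider a regular interconnection with $\mathcal P=\mathcal A$. Its multiplicity on $\mathcal A$ is $n$. If $\mathcal J$ is $C^1$ on $\mathcal U\setminus\mathcal A$, it satisfies the Jacobi identity there if and only if $n=2$.

**Proof.** By P3, the multiplicity $k$ at any point of $\mathcal A$ satisfies $1\ge n-k+1$, so $k=n$. Thus $E=0$ on $\mathcal A$. Near the orbit, $F$ is then invertible and $\mathcal J^{-1}=EF^{-1}$ is bounded.

In the plane the Jacobi identity always holds. Let $n\ge4$ and suppose that it holds. Then the two-form $\varpi$ with matrix $\mathcal J^{-1}$ is closed on a tube with the orbit removed. In the coordinates (12), consider the spheres

$$
\Sigma_r:=\{\theta=0,\ |z|=r\}.
$$

Since $\mathcal J^{-1}v=\nabla H$, the restriction of $\varpi$ to a level set of $H$ has kernel spanned by $v$. The sphere $\Sigma_r$ is a hypersurface in such a level set, and it is transverse to $v$ because $\Omega\neq0$. Hence $\varpi$ is nondegenerate on the connected manifold $\Sigma_r$, and

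$$
\int_{\Sigma_r}\varpi^{\,n/2-1}\ne0 .
$$

By Stokes' theorem this integral does not depend on $r$. It is also $O(r^{n-2})$, since $\varpi$ is bounded. This is a contradiction. ∎

Proposition 1 also decides when the closed loop has a continuous implicit form $Z(x)\dot x=-\nabla H$ of the type used in [17].

**Corollary 1.** Let Assumption 1 hold with $\mathcal R>0$. There is a continuous matrix $Z$ on $\mathcal U$, invertible off $\mathcal A$, with

$$
Zf_{\tt cl}=-\nabla H,\qquad Z^{-1}+Z^{-\top}=2\mathcal R\ \text{ on }\mathcal U\setminus\mathcal A,
$$

if and only if $n\in\{2,4,8\}$.

**Proof.** Given $Z$, put $E=Z$, $F=\mathcal RZ-I$ and $\lambda=-f_{\tt cl}$. Then D2 holds. The matrix $E^\top F+F^\top E=2Z^\top\mathcal RZ-Z-Z^\top$ vanishes off $\mathcal A$, and hence everywhere. The rank condition follows from $\mathcal RE-F=I$. So $(E,F)$ is regular with $\mathcal P=\mathcal A$, and P2 gives $n\in\{2,4,8\}$.

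Conversely, take $(E,F)$ from P1. If $(\mathcal RE-F)\mu=0$, multiplication by $(E\mu)^\top$ gives $E\mu=0$. Then $F\mu=0$, and so $\mu=0$. Hence $Z:=E(\mathcal RE-F)^{-1}$ is smooth. Off $\mathcal A$ it equals $(\mathcal R-\mathcal J)^{-1}$, and both identities follow. ∎

### 4.5 Discussions

**Remark 4.** In [17], $\mathcal R$ is the diffusion matrix, and $Z$ is the sum of a friction matrix and a skew-symmetric matrix. In the planar example given there, $Z$ is continuous and invertible off the cycle. For smooth potentials and smooth positive definite diffusion, Corollary 1 shows that these two properties carry over only to dimensions four and eight. The existence of the potential is not affected; see Remark 1.

**Remark 5.** For $k=2$, the matrix $FE^{-1}$ obtained from (14) is smooth except for the entries $\pm\Omega/z_1$ in positions $(1,2)$ and $(2,1)$. By Remark 1, the singularity pattern (2) therefore describes every exponentially stable closed orbit of a smooth system, locally and in suitable coordinates. By P3, it has the smallest pole dimension among regular designs of multiplicity two.

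**Remark 6.** It is essential that the minimum set of $H$ be a curve. Add an idle controller state, $\dot\xi=0$, on which $H$ does not depend. In the coordinates $(\theta,z,\xi)$, put $a:=\mathrm{col}(0,z,1)$ and

$$
\mathcal J=\frac{\Omega}{|z|^2}\,(e_1a^\top-ae_1^\top)+\mathrm{diag}(0,B,0).
$$

This matrix solves (4). In the frame $(e_1,a,e_2,\dots,e_n)$ it factors as in Remark 2, with $h=|z|^2$. For every $n$, its pole set is the minimum set $\mathcal A\times\mathbb R$. The price is that the extended system has a family of closed orbits, none of which is asymptotically stable.

**Remark 7.** The results restrict the admissible interconnections, not the stabilizability of the plant. They do not apply to the pumping-and-damping design of [16], in which $\nabla H\neq0$ on the orbit and the damping changes sign.

## 5 Induction Motor Example

### 5.1 Proportional speed control

The normalized current-fed motor considered in [16] is

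$$
\dot\psi=-R\psi+\omega\mathbb J\psi+Ru,\qquad\dot\omega=u^\top\mathbb J\psi-\tau_L,\qquad\mathbb J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

Here $\psi\in\mathbb R^2$ is the rotor flux, $\omega$ the speed, $R>0$ the rotor resistance and $\tau_L$ the constant load torque. Let $\beta_\star>0$ and $\omega_\star\ne0$ be the references. For $\tau_L=0$, it is shown in [16] that direct field-oriented control is an MSEA-PBC with

$$
H=\tfrac12(|\psi|-\beta_\star)^2+\tfrac12(\omega-\omega_\star)^2,\qquad\mathcal J_{(1,2)}=-\frac{\omega|\psi|}{|\psi|-\beta_\star}.
$$

Assumptions 1 and 2 hold on $\{\psi\neq0\}$. Since $n=3$, every pole has multiplicity two. By P3, no regular interconnection can replace the cylinder $|\psi|=\beta_\star$ by a set of lower dimension. By P2, each one has a pole on every circle $\{\arg\psi=\text{const},\ H=\rho\}$ with $0<\rho<\beta_\star^2/2$.

### 5.2 Integral action confines the poles

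An integrator, added to reject the load, raises the dimension to four. Consider the field-oriented controller

$$
u=\Big[\beta_\star I_2+\frac{\chi-k_P(\omega-\omega_\star)}{|\psi|}\,\mathbb J\Big]\frac{\psi}{|\psi|},\qquad\dot\chi=-k_I(\omega-\omega_\star),
$$

with $k_P,k_I>0$, in which the torque command is divided by the measured flux. Use the coordinates

$$
\theta=\arg\psi,\qquad z=\mathrm{col}\big(|\psi|-\beta_\star,\ \omega-\omega_\star,\ (\chi-\tau_L)/\sqrt{k_I}\big).
$$

The closed loop is

$$
\begin{gathered}
\dot\theta=\Omega:=\omega+\frac{R(\chi-k_Pz_2)}{|\psi|^2},\\
\dot z_1=-Rz_1,\qquad\dot z_2=-k_Pz_2+\sqrt{k_I}\,z_3,\qquad\dot z_3=-\sqrt{k_I}\,z_2 .
\end{gathered}
$$

If $\omega_\star+R\tau_L/\beta_\star^2\ne0$, then $\mathcal A=\{z=0\}$ is an exponentially stable closed orbit. The closed loop has the form (1), with $H=\frac12|z|^2$, $\mathcal R=\mathrm{diag}(0,R,k_P,0)$ and

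$$
\mathcal J=\frac{\Omega}{|z|^2}\begin{bmatrix}0&z_1&z_2&z_3\\-z_1&0&z_3&-z_2\\-z_2&-z_3&0&z_1\\-z_3&z_2&-z_1&0\end{bmatrix}+\sqrt{k_I}\,(e_3e_4^\top-e_4e_3^\top).
$$

This is the quaternionic case $k=4$ of (14). It is regular, and its poles are exactly the points of the orbit. By Proposition 3, neither this matrix nor any other $C^1$ matrix with these two properties satisfies the Jacobi identity.

## 6 Concluding Remarks

For smooth sombrero designs with a regular interconnection, the poles can be confined to the orbit exactly in dimensions two, four and eight. For nondegenerate minima, the least local dimension of the pole set at multiplicity $k$ is $d(n,k)$. Two questions remain open.

- Proposition 3 excludes confined poles for Poisson interconnections with $n>2$. We do not know whether the Jacobi identity always forces a pole set of dimension at least $n-1$.
- For $k\in\{2,4,8\}$, the matrices constructed in P5 grow like the inverse of the distance to $\mathcal P$. The smallest pole set compatible with this growth is not known to us for the other multiplicities.
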